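\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\detlb}{detlb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On the stability needed for solving\\ the maximum-entropy sampling problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An order-$n$ instance of the maximum-entropy sampling problem (MESP) is \emph{$\gamma$-stable} if its optimal solution remains the unique optimum whenever the variances are multiplied by factors in $[1,\gamma]$, with the correlations unchanged. We show that finding the optimum and proving its optimality have different stability thresholds, under standard complexity assumptions. Fix $\varepsilon\in(0,1)$. No polynomial-time algorithm finds the optimum of every $(\log n)^{1-\varepsilon}$-stable instance, unless NP has randomized quasi-polynomial-time algorithms. No proof system has polynomial-size optimality certificates for all $(\log n)^{2-\varepsilon}$-stable instances, unless coNP has nondeterministic quasi-polynomial-time algorithms. Both exponents are best possible: in polynomial time, stability $O(\log n)$ suffices for finding, and stability $O(\log^2 n)$ suffices for proving. With partition side constraints, the hardness of finding extends to stability $2^{(\log n)^{1-\varepsilon}}$. Our construction also shows that the determinant lower bound of discrepancy theory cannot be approximated within $(\log n)^{1-\varepsilon}$ in polynomial time, unless NP has quasi-polynomial-time algorithms. This nearly matches the known ratio $O(\log n)$.
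\end{abstract}

\section{Introduction}\label{sec:int}

Let $C$ be a rational covariance matrix indexed by $N:=\{1,\ldots,n\}$, and let $0<s<n$, with $s\le\rank C$. The \emph{maximum-entropy sampling problem} is
\begin{equation}\tag{MESP}
z(C,s):=\max\{\ldet C[S,S] ~:~ S\subseteq N,~|S|=s\}.
\end{equation}
It asks for the most informative $s$ among $n$ jointly Gaussian random variables, and it arises in the design of monitoring networks (see \citealp{SW,KLQ,FL}). The \emph{constrained} problem CMESP also requires $Ax\le b$ of the incidence vector $x$ of $S$. MESP can be approximated within an additive error of $s$ \citep{Nik}, and some error linear in $s$ is unavoidable unless $\mathrm{P}=\mathrm{NP}$ \citep{CM,DEFM}.

Exact methods use branch-and-bound with convex relaxations. Prominent among these are the factorization bound \citep{Nik,LX}, the linx bound \citep{Ans}, and their mixings \citep{Mix}; see \cite{SK} for recent refinements. Each bound can also be applied to the complementary instance $(C^{-1},n-s)$. \cite{CFL} combined these bounds with variable fixing, and solved instances having $n=2000$ and $s=20,40,60$ without branching. In each case a heuristic had already found the optimum, and the remaining effort went into the proof. This raises two questions. How clearly must the optimum stand out before it can always be \emph{found} efficiently? How clearly must it stand out before it can always be \emph{proved} optimal?

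We measure this in the manner of \cite{BL}. For $\gamma\ge 1$, a set $S$, and also the instance, is \emph{$\gamma$-stable} if $S$ is the unique optimal solution for every matrix $\Diag(w)^{1/2}C\Diag(w)^{1/2}$ with $\mathbf e\le w\le\gamma\mathbf e$. For feasible $S$ with $C[S,S]$ nonsingular, we define
\[
\Delta_S(T):=\frac{\det C[T,T]}{\det C[S,S]},\qquad
\rho(S):=\max\left\{\Delta_S(T)^{1/|S\setminus T|} ~:~ T\ne S \text{ feasible}\right\}.
\]
The weights most favorable to $T$ are $\gamma$ on $T\setminus S$ and $1$ elsewhere. So $S$ is $\gamma$-stable if and only if $\gamma\rho(S)<1$.

Our main results, in Section \ref{sec:hard}, are lower bounds. \emph{Quasi-polynomial} means $2^{(\log\nu)^{O(1)}}$ for inputs of size $\nu$, and $\varepsilon\in(0,1)$ is an arbitrary constant.
\begin{itemize}
\item Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm finds the optimum of every $(\log n)^{1-\varepsilon}$-stable instance of MESP (Theorem \ref{thm:hardfind}).
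\item Unless coNP has nondeterministic quasi-polynomial-time algorithms, $(\log n)^{2-\varepsilon}$-stable instances of MESP do not all have polynomial-size optimality certificates (Theorem \ref{thm:hardprove}). This covers branch-and-bound with any efficiently checkable bounds and fixing rules.
\item For CMESP with partition constraints, the first result holds with stability $2^{(\log n)^{1-\varepsilon}}$ (Theorem \ref{thm:cmesp}).
\end{itemize}

In Section \ref{sec:alg}, we give the algorithms that show the exponents $1$ and $2$ to be exact. They complement only the variables of the incumbent solution. With $r:=\min\{s,n-s\}$:
\begin{itemize}
\item Stability $(3+\log r)^2$ suffices for finding the optimum of MESP together with a proof, in polynomial time (Theorem \ref{thm:prove}).
\item Stability $3\log r+O(1)$ suffices for finding the optimum of MESP in polynomial time (Theorem \ref{thm:find}).
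\item In contrast, branching on variables with the mixed bounds and the fixing rule of \cite{CFL} can need $2^{s/(\log s)^{O(1)}}$ nodes at these stability levels (Proposition \ref{prop:bb}).
\end{itemize}
In Section \ref{sec:disc}, we discuss what remains open. The Appendix constructs the games on which the reductions rest.

The closest earlier work concerns the \emph{determinant lower bound}
\[
\detlb(B):=\max_{k\ge1}\ \max_{|I|=|J|=k}|\det B[I,J]|^{1/k}
\]
of \cite{LSV}. \cite{MNT} proved that the factorization norm $\gamma_2$ approximates it within a logarithmic factor, and our algorithms rely on their rounding argument. \cite{AV}, following \cite{Nik}, ask whether a constant factor is possible. Corollary \ref{cor:detlb} rules out even $(\log n)^{1-\varepsilon}$, unless NP has quasi-polynomial-time algorithms. For graph partitioning, \cite{MMV} studied algorithms for stable instances that never return a wrong answer. We credit individual techniques where we use them.

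\medskip
\noindent{\bf Notation.}
We write $\bar S:=N\setminus S$, and $h:=\sum_{i=1}^r 1/i\le 1+\log r$. Logarithms are natural unless marked, and $\mathbf e$ is an all-ones vector. The singular values of a matrix $W$ are $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$, their sum is $\|W\|_*$, and $\|W\|_F$ is the Frobenius norm. The symbol $\E$ denotes a uniform average. We often use $k!\ge(k/3)^k$.

\section{Bounds and algorithms}\label{sec:alg}

\subsection{Partial complementation}

Let $S$ be feasible for MESP, with $C[S,S]$ nonsingular. We define
\[
P:=C[S,S]^{-1},\qquad B:=P\,C[S,\bar S],\qquad Q:=C[\bar S,\bar S]-C[\bar S,S]\,P\,C[S,\bar S],
\]
and we call $B$ the \emph{tableau} at $S$. The matrix
$C^S:=\left(\begin{smallmatrix}P&-B\\ B^\top&Q\end{smallmatrix}\right)$
is the principal pivot transform of $C$ on $S$. Pivoting on all of $N$ would give the complementary matrix $C^{-1}$. Tucker's identity (see \citealp{Tsa}) states that for $I\subseteq S$, $J\subseteq\bar S$ and $T:=(S\setminus I)\cup J$,
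\begin{equation}\label{eq:tucker}
\Delta_S(T)=\det C^S[I\cup J,\,I\cup J].
\end{equation}

\begin{lem}\label{lem:pivot}
Let $T$ be as above, with $|I|=|J|$.
\begin{itemize}
\item[(i)] $\Delta_S(T)\ge(\det B[I,J])^2$, with equality if $\rank C=s$.
\item[(ii)] If $I=\{i\}$ and $J=\{j\}$, then $\Delta_S(T)=P_{ii}Q_{jj}+B_{ij}^2$.
\item[(iii)] If $\left(\begin{smallmatrix}X&B[I,J]\\ B[I,J]^\top&Y\end{smallmatrix}\right)\succeq0$, then $\Delta_S(T)\le\det(P[I,I]+X)\det(Q[J,J]+Y)$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:tucker}, $\Delta_S(T)=\det P[I,I]\cdot\det(Q[J,J]+B[I,J]^\top P[I,I]^{-1}B[I,J])$. Here $Q\succeq0$, and $Q=0$ if $\rank C=s$. This gives (i) and (ii). For (iii), negate the rows $I$ of the matrix in \eqref{eq:tucker} to get a symmetric matrix $Z$. Let $H$ be block diagonal with blocks $P[I,I]+X$ and $Q[J,J]+Y$. Then $H+Z\succeq0$ and $H-Z\succeq0$, so $|\det Z|\le\det H$.
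\end{proof}

Part (iii) is an inequality of the Cauchy--Binet type that \cite{AFLLP} use for indefinite matrices. If
\begin{equation}\label{eq:XY}
\begin{pmatrix}X&B\\ B^\top&Y\end{pmatrix}\succeq0,
\end{equation}
then part (iii) and Hadamard's inequality give
\begin{equation}\label{eq:cert}
\rho(S)\le\zeta(X,Y):=\max_{i\in S}(P+X)_{ii}\cdot\max_{j\in\bar S}(Q+Y)_{jj}.
\end{equation}
So a pair $(X,Y)$ satisfying \eqref{eq:XY} with $\zeta(X,Y)\le1$ proves that $S$ is optimal. Choosing such a pair amounts to choosing a factorization of $B$. The choice matters here, whereas the factorization bound does not depend on the factorization of $C$ \citep{CFL}.

\subsection{Rounding}

For probability vectors $x$ on $S$ and $y$ on $\bar S$, let $B_{x,y}:=\Diag(x)^{1/2}B\Diag(y)^{1/2}$. The norm $\gamma_2(B)$ is the least $g$ such that \eqref{eq:XY} has a solution with all diagonal entries at most $g$. We use two standard facts (see \citealp{LSS,MNT}). First, $\|B_{x,y}\|_*$ is the infimum of $\frac12(x^\top\diag X+y^\top\diag Y)$ subject to \eqref{eq:XY}, so it is concave in $(x,y)$. Second, its maximum over $(x,y)$ is $\gamma_2(B)$. The next lemma is a constructive form of the argument of \cite{MNT}.

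\begin{lem}\label{lem:round}
Given rational $B,x,y$, we can compute in polynomial time sets $I_j,J_j$ of size $j$, for $1\le j\le r$, with the following property. If $|\det B[I_j,J_j]|\le\delta^j$ for all $j$, then $\sigma_i(B_{x,y})\le3\delta/i$ for all $i$, and $\|B_{x,y}\|_*\le h\delta$.
\end{lem}

\begin{proof}
Write $\sigma_i:=\sigma_i(B_{x,y})$ and $x^I:=\prod_{i\in I}x_i$. The $j$-th elementary symmetric function of the $\sigma_i^2$ is the sum of the squared order-$j$ minors of $B_{x,y}$. Hence
\[
\prod_{i\le j}\sigma_i^2\le\sum_{|I|=|J|=j}(\det B[I,J])^2x^Iy^J.
\]
If the sum is zero, choose $I_j,J_j$ arbitrarily. Otherwise, draw $I$ and $J$ with probabilities proportional to $x^I$ and $y^J$. Both normalizing constants are at most $1/j!$, so the mean of $(\det B[I,J])^2$ is at least $(j!)^2\prod_{i\le j}\sigma_i^2$.

We reach this value by the method of conditional expectations. To exclude an index, set its weight to zero. The part of the sum with $I\supseteq I_0$ and $J\supseteq J_0$ is the coefficient of $t^j$ in
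\[
\det\left[\begin{pmatrix}0&-t\Diag(x)B\\ \Diag(y)B^\top&0\end{pmatrix}+\Diag(\chi)\right],
\]
where $\chi$ is the incidence vector of $N\setminus(I_0\cup J_0)$. The normalizing constants are computed from elementary symmetric functions.

Under the hypothesis, we now have $\prod_{i\le j}\sigma_i\le\prod_{i\le j}(\delta/i)$ for all $j$. This gives $\sigma_j\le\delta/(j!)^{1/j}\le 3\delta/j$. It also gives $\sum_i\sigma_i\le h\delta$, because weak log-majorization implies weak majorization.
\end{proof}

We call the sets $(S\setminus I_j)\cup J_j$, together with all single exchanges, the \emph{candidates} for $(x,y)$. Both of our algorithms start from any $S$ with $C[S,S]$ nonsingular and move to better candidates. The nonzero minors of $C$ have polynomially bounded logarithms. So there are only polynomially many moves, if each multiplies the determinant by at least $1+1/(h+2)$. Convex programs are solved approximately by the ellipsoid method \citep{GLS}. We let $p:=\max_iP_{ii}$ and $q:=\max_jQ_{jj}$.

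\subsection{Proving}

\begin{thm}\label{thm:prove}
For every instance of MESP, we can compute in polynomial time a feasible $S$ and a rational pair $(X,Y)$ satisfying \eqref{eq:XY}, with
$\zeta(X,Y)\le(h+2)^2\min\{1,\rho(S)\}$.
If the instance is $(h+2)^2$-stable, then $S$ is optimal and $\zeta(X,Y)<1$.
\end{thm}

\begin{proof}
Let $\epsilon:=1/(6h+6)$. At the current $S$, compute $(x,y)$ with $\gamma_2(B)\le(1+\epsilon)\|B_{x,y}\|_*$. Let $\delta^2$ be the greatest value of $\Delta_S(T)^{1/|S\setminus T|}$ over the candidates $T$. By Lemmas \ref{lem:pivot} and \ref{lem:round},
\[
pq\le\delta^2\le\rho(S),\qquad \gamma_2(B)\le(1+\epsilon)h\delta.
\]
If $\delta=0$, we return $X=Y=0$. Otherwise, compute a rational solution $(X_0,Y_0)$ of \eqref{eq:XY} with diagonal at most $g:=(1+\epsilon)^2h\delta$, and a rational $\mu\in[\delta,(1+\epsilon)\delta]$. For $X:=(p/\mu)X_0$ and $Y:=(\mu/p)Y_0$, we have
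\[
\zeta(X,Y)\le(\mu+g)(pq/\mu+g)\le(\mu+g)^2\le(h+\tfrac32)^2\delta^2.
\]
If $\zeta(X,Y)\le(h+2)^2$, we stop, and the claimed inequality holds. If not, then $\delta^2>1+1/(h+2)$, and we move to the candidate that defines $\delta$.

Suppose that $S^*$ is $(h+2)^2$-stable. Every $S\neq S^*$ has $\rho(S)>(h+2)^2$, so by \eqref{eq:cert} the output is $S^*$. Then $\zeta(X,Y)\le(h+2)^2\rho(S^*)<1$.
\end{proof}

\subsection{Finding}

If $S$ is $k$ exchanges away from a stable optimum, then its tableau is within rank $4k$ of a matrix with small minors. We exploit this by damping the greatest singular values.

\begin{lem}\label{lem:concave}
For $c>0$, the function $\sum_i\log(1+c\,\sigma_i(B_{x,y}))$ is concave in $(x,y)$.
\end{lem}

\begin{proof}
By continuity, we may take $x,y>0$. The best rank-$j$ approximation in the norm $\|\cdot\|_*$ leaves the error $\sum_{i>j}\sigma_i$. So for $\tau>0$,
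\[
\sum_i\min\{\sigma_i(B_{x,y}),\tau\}=\min_Z\left\{\tau\rank Z+\|(B-Z)_{x,y}\|_*\right\},
\]
which is a minimum of concave functions. Now use $\log(1+c\sigma)=\int_0^\infty\min\{\sigma,\tau\}\,c^2(1+c\tau)^{-2}\,d\tau$.
\end{proof}

\begin{thm}\label{thm:find}
There are an absolute constant $c_0$ and a polynomial-time algorithm that finds the optimum of every $(3\log r+c_0)$-stable instance of MESP.
\end{thm}

\begin{proof}
Let $a:=\max\{2\cdot10^4,\sqrt{h/3}\}$. It suffices to treat an instance with a $9a^2$-stable optimum $S^*$. At the current $S$, for each $k=1,\ldots,r$, we maximize the concave function
\[
\Psi_k(x,y):=\sum_i\log\left(1+k\,\sigma_i(B_{x,y})/a\right)
\]
to within $1/a$, and we form the candidates for the resulting point. If some candidate $T$ has $\Delta_S(T)\ge2$, we move to it. Otherwise we stop.

Suppose that we stop at $S\ne S^*$. Let $I:=S\setminus S^*$, $J:=S^*\setminus S$, $k:=|I|$, and $W:=B[I,J]$. We have $pq<2$. Apply Lemma \ref{lem:pivot}(iii) with $X:=\frac p2(WW^\top)^{1/2}$ and $Y:=\frac2p(W^\top W)^{1/2}$, to get
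\[
(3a)^{2k}<\Delta_S(S^*)\le\det\left(\tfrac2pP[I,I]+(WW^\top)^{1/2}\right)\det\left(\tfrac p2Q[J,J]+(W^\top W)^{1/2}\right).
\]
In each factor, the first summand has trace at most $2k$. For $Z,Z'\succeq0$, monotonicity and concavity give $\ldet(Z'+Z)\le\ldet(aI_k+Z)+\tr(Z')/a$. Therefore
\[
\sum_i\log(1+\sigma_i(W)/a)\ge k(\log3-2/a).
\]
The left side is the value of $\Psi_k$ at the uniform vectors on $I$ and $J$. So the point $(x,y)$ computed for this $k$ has $\Psi_k(x,y)\ge k(\log3-3/a)$.

We now bound the same value from above. Lemma \ref{lem:round} applies with $\delta=2$, and $\log(1+t)\le\sqrt t$. So the first $4k$ terms of $\Psi_k(x,y)$ sum to at most $\sum_{i\le4k}\sqrt{6k/(ai)}\le10k/\sqrt a$.

For the other terms, note that $C^{S^*}$ is obtained from $C^S$ by a principal pivot on $I\cup J$. Outside of these rows and columns, the two matrices differ by a matrix of rank at most $2k$. Hence $\rank(B-B')\le4k$, where $B'$ is a submatrix of the tableau at $S^*$, padded with zeros. By Lemma \ref{lem:pivot}(i), $\detlb(B')\le1/(3a)$. So Lemma \ref{lem:round} gives
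\[
\sum_{i>4k}\sigma_i(B_{x,y})\le\|B'_{x,y}\|_*\le h/(3a),
\]
and these terms contribute at most $kh/(3a^2)\le k$. We conclude that $\log3\le1+3/a+10/\sqrt a$, which is false for our $a$.
\end{proof}

\subsection{Mixing}

We compare Theorem \ref{thm:prove} with the relaxations in \cite{CFL}. These maximize a concave function over $\{x\in[0,1]^n:\mathbf e^\top x=s\}$. With $C=FF^\top$, the objective of the factorization bound is at least the sum of the logarithms of the $s$ greatest eigenvalues of $F^\top\Diag(x)F$, and we need nothing more about it. The linx objective with scale factor $g>0$ is $\frac12(\ldet(gC\Diag(x)C+\Diag(\mathbf e-x))-s\log g)$. A \emph{mixing} is a convex combination of these two objectives and the complementary factorization objective. The fixing rule excludes a value of $x_j$ when a dual solution shows that, with this value, the relaxation falls below the incumbent.

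\begin{prop}\label{prop:bb}
Let $m\ge16$ be a power of $4$, let $s$ be a multiple of $m$, and let $D:=\lfloor s/(3m(1+\log m))\rfloor$. There is a positive-definite instance of MESP with $n=2s$ that is $\gamma$-stable for all $\gamma<m/5$, and on which branch-and-bound needs at least $2^D$ nodes if it branches on variables, bounds by mixings (with any weights and scale factors), and fixes by this rule.
\end{prop}

\begin{proof}
Let $C$ be the direct sum of $s/m$ equal blocks of order $2m$, and let $S$ consist of the first half of each block. We specify a block by $P=Q=m^{-1/2}I_m$ and $B=2m^{-1/2}\mathbf e\mathbf e^\top$. By \eqref{eq:tucker}, removing $i$ indices and adding $j$ indices in one block multiplies the determinant by $m^{-(i+j)/2}(1+4ij)$. Because $1+4ij\le5^{(i+j)/2}$, we have $m^{-k}\le\Delta_S(T)\le(5/m)^k$ when $|S\setminus T|=k$. This proves stability.

On one block, set $x:=1-t$ on $S$ and $x:=t$ elsewhere, with $t:=1/(2m)$, and let $\tau:=t/(1-t)$. We claim that each of the three objectives exceeds the value of $S$ on this block by at least
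\[
\log\left((1-t)^m(1+4m\tau)\right)\ge\log\tfrac32>\tfrac13.
\]
For the factorization bound, take $F:=\left(\begin{smallmatrix}P^{-1/2}&0\\ B^\top P^{-1/2}&Q^{1/2}\end{smallmatrix}\right)$. The leading block of $F^\top\Diag(x)F$ is $P^{-1/2}((1-t)I+tBB^\top)P^{-1/2}$, and interlacing gives the claim. The complementary instance has the same form, with $-B^\top$ in place of $B$. For linx, block elimination shows that the excess is
\[
m\log(1-t)+\tfrac12\ldet(I+\tau ZZ^\top),\qquad Z:=\begin{pmatrix}P/\sqrt g&B\\-B^\top&\sqrt g\,Q\end{pmatrix}.
\]
On the span of $(\mathbf e,0)$ and $(0,\mathbf e)$, the determinant of $Z$ is at least $4m$. So $\sigma_1(Z)\sigma_2(Z)\ge4m$, and $\det(I+\tau ZZ^\top)\ge(1+4m\tau)^2$. The claim follows.

Now prescribe the values of any $D$ variables. Some feasible $T$ with $|S\setminus T|\le D$ respects them, and leaves at least $s/m-2D$ blocks having no prescribed or changed variable. Such blocks are not altered in forming subproblems. Use the fractional point on these blocks, and $T$ on the rest. Each objective is at least the sum of its values on these parts. So every mixing has value at least
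\[
z(C,s)-D\log m+\tfrac13(s/m-2D)>z(C,s).
\]
Hence, at depths less than $D$, no node is discarded and no variable is fixed.
\end{proof}

\section{Hardness}\label{sec:hard}

Our reductions hide a large minor in a matrix that is a sum of $L$ terms of geometrically increasing rank. On a solution of an underlying game, all $L$ terms contribute singular values of the same size. Away from a solution, only about $\log L$ terms per edge can contribute at any one size. A similar use of scales appears in the hardness of unique coverage \citep{DFHS}. \cite{CM} earlier combined projection games with Hadamard matrices.

\subsection{Games}

A \emph{game} consists of a biregular bipartite multigraph $(U,V,\mathcal E)$ with degrees $d_U$ and $d_V$, a finite label set $\Sigma_u$ for each $u\in U$, and a map $\pi_e:\Sigma_u\to\{0,1\}^\kappa$ for each edge $e=uv$. A \emph{solution} is a choice of labels $a^*_u\in\Sigma_u$ and $b^*_v\in\{0,1\}^\kappa$ with $\pi_e(a_u^*)=b_v^*$ on every edge. For nonnegative weights $f(u,a)$, we define
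\[
\phi_f(u):=\sum_af(u,a),\qquad (Gf)(v,b):=\frac1{d_V}\sum_{e=uv}\ \sum_{a\,:\,\pi_e(a)=b}f(u,a).
\]
The game is \emph{$\eta$-sound on} $\Omega\subseteq V\times\{0,1\}^\kappa$ if
\begin{equation}\label{eq:sound}
\E_v\sum_{b\,:\,(v,b)\in\Omega}(Gf)(v,b)^2\le\eta^2\,\E_u\,\phi_f(u)^2\qquad\text{for all }f\ge0.
\end{equation}
This analytic form of soundness comes from \cite{DS}. It also constrains labelings of small parts of the graph, which we need because minors of every order matter.

\begin{prop}\label{prop:game}
Given a 3-CNF formula of size $\nu$ and an integer $\lambda\ge1$, we can construct in time $2^{\lambda(\log\nu)^{O(1)}}$ a game on a simple graph, such that $d_U$, $d_V$ and $d:=\sqrt{d_Ud_V}$ are powers of $2$, and $\lambda\le\kappa\le\lambda(\log\nu)^{O(1)}$. With $\eta:=2^{-\lambda}$, it has the following properties.
\begin{itemize}
\item[(i)] If the formula is unsatisfiable, then the game is $\eta$-sound on $V\times\{0,1\}^\kappa$.
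\item[(ii)] Each satisfying assignment gives a solution $(a^*,b^*)$, and the assignment can be read from $b^*$.
\item[(iii)] If the satisfying assignment is unique, then the game is $\eta$-sound on $\{(v,b):b\ne b_v^*\}$. Moreover, for each $u$ and $a\ne a_u^*$, at most an $\eta$ fraction of the edges $e=uv$ at $u$ have $\pi_e(a)=b_v^*$.
\end{itemize}
\end{prop}

The proof is in the Appendix.

\subsection{The matrix of a game}\label{sec:matrix}

Let $L$ be a power of $4$, and take the game of Proposition \ref{prop:game} with $\eta=16^{-L}$. Let $\Lambda$ be the least power of $4$ that is at least $8+\log_2\kappa$.

For $1\le\ell\le L$, we call a matrix indexed by $\{0,1\}^\kappa$ \emph{$\ell$-admissible} if it is positive semidefinite, its rank is at most $4^\ell$, its diagonal entries are at most $1$, and its other entries have absolute value at most $\kappa2^{-\ell}$. Codes give such low-rank approximations of the identity (see \citealp{Alon}). Regard $b\in\{0,1\}^\kappa$ as a polynomial of degree less than $\kappa$. Let $K_\ell(b,b')$ be the fraction of the points of the field $\F_{2^\ell}$ at which $b$ and $b'$ agree. Then $K_\ell$ is the Gram matrix of the normalized incidence vectors of the graphs of these polynomials. So it is $\ell$-admissible and nonnegative, with unit diagonal.

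For each $u\in U$, take a Hadamard matrix $H_u$ of order $Ld_U$, with columns indexed by the pairs $(e,\ell)$, where $e$ is an edge at $u$. Likewise take $H_v$ of order $Ld_V$ for each $v\in V$. The matrix $B$ has a row $(u,a,\omega)$ for each $a\in\Sigma_u$ and row $\omega$ of $H_u$. It has a column $(v,b,\omega')$ for each $b\in\{0,1\}^\kappa$ and row $\omega'$ of $H_v$. The corresponding entry is $0$ if $uv$ is not an edge, and for an edge $e=uv$ it is
\begin{equation}\label{eq:B}
\frac1d\sum_{\ell=1}^LK_\ell(\pi_e(a),b)\;H_u[\omega,(e,\ell)]\;H_v[\omega',(e,\ell)].
\end{equation}

Suppose that $(a^*,b^*)$ is a solution. Let $B_{11}$ be the submatrix on the rows $(u,a^*_u,\omega)$ and the columns $(v,b^*_v,\omega')$. Let $H$ and $H'$ be the direct sums of the $H_u$ and of the $H_v$, both with columns indexed by $\mathcal E\times\{1,\ldots,L\}$. Then
\begin{equation}\label{eq:yes}
B_{11}=\tfrac1dHH'^\top\quad\text{is $L$ times an orthogonal matrix.}
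\end{equation}
The following lemma is the core of our reductions.

\begin{lem}\label{lem:core}
Suppose that the game is $16^{-L}$-sound on $\Omega$. Let $W$ be a submatrix of $B$ with at most $k$ rows and at most $k$ columns, all of whose columns have $(v,b)\in\Omega$. Then $\sigma_j(W)\le2\Lambda k/j$ for all $j$. The same holds if $K_\ell$ in \eqref{eq:B} is replaced by any $\ell$-admissible matrices $K_{v,\ell}$.
\end{lem}

\begin{proof}
Let $n(u,a)$ count the rows of $W$ of the form $(u,a,\cdot)$, and let $n_u:=\sum_an(u,a)$. Define $n(v,b)$ and $n_v$ from the columns in the same way. We ignore vertices with count zero. For $e=uv$, let $w_e:=\sqrt{n_un_v}/d$. Call one of the $n_un_v$ entries of $W$ over $e$ \emph{consistent} if $\pi_e(a)=b$, and let $\chi_e$ be the fraction that are consistent. We claim that
\begin{equation}\label{eq:w}
\sum_ew_e\le k,\qquad\sum_ew_e\chi_e\le\eta k.
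\end{equation}
The first inequality is Cauchy--Schwarz, because $\sum_en_u\le d_Uk$ and $\sum_en_v\le d_Vk$. For the second, let $f(u,a):=n(u,a)/\sqrt{n_u}$ and $g(v,b):=n(v,b)/\sqrt{n_v}$. Then $\sum_u\phi_f(u)^2\le k$ and $\sum g^2\le k$, and $g$ is supported on $\Omega$. Because $|V|/|U|=d_U/d_V$, \eqref{eq:sound} gives
\[
\sqrt{d_U/d_V}\sum_ew_e\chi_e=\sum_{v,b}g(v,b)\,(Gf)(v,b)\le\sqrt k\cdot\eta\sqrt{k\,d_U/d_V}.
\]

Write $W=\sum_{e,\ell}W_{e\ell}$, according to \eqref{eq:B}. The entries of $dW_{e\ell}$ over $e$ are inner products of vectors of length at most $1$ in dimension $4^\ell$. So $\rank W_{e\ell}\le4^\ell$ and $\|W_{e\ell}\|_*\le w_e$. Fix $\tau>0$, and split the sum into three parts.

\emph{Low terms: $4^\ell\le w_e/\tau$.} Their sum has rank at most $\sum_e\frac43w_e/\tau\le\frac43k/\tau$.

\emph{Middle terms: $w_e/\tau<4^\ell\le\kappa^2w_e/\tau$.} Each edge has at most $1+\log_2\kappa$ of these. So the singular values of their sum total at most $(1+\log_2\kappa)k$, and at most $(1+\log_2\kappa)k/\tau$ of them exceed $\tau$.

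\emph{High terms: $4^\ell>\kappa^2w_e/\tau$.} An edge having such a term satisfies $w_e<4^L\tau$. In the sum of its high terms, a consistent entry has absolute value at most $L/d$. Any other entry has absolute value at most $\frac1d\sum_{\ell\text{ high}}\kappa2^{-\ell}\le\frac2d\sqrt{\tau/w_e}$. So the squared Frobenius norm over this edge is at most
\[
L^2w_e^2\chi_e+4\tau w_e\le\tau\left(16^Lw_e\chi_e+4w_e\right).
\]
The graph is simple, so different edges occupy disjoint sets of entries. By \eqref{eq:w}, the sum of all high terms has squared Frobenius norm at most $5\tau k$. At most $5k/\tau$ of its singular values exceed $\tau$.

By Weyl's inequalities, at most $\Lambda k/\tau$ singular values of $W$ exceed $2\tau$. Letting $\tau$ increase to $\sigma_j(W)/2$ gives the result.
\end{proof}

For rational $\beta>0$, let $C_\beta:=FF^\top$, where $F^\top:=[\,I\mid\beta B\,]$. Let $S_0$ index the identity part, and let $s:=|S_0|$. Then $\rank C_\beta=s$, and the tableau at $S_0$ is $\beta B$. By Lemma \ref{lem:pivot}(i), every $\rho(S)$ is the square of $\detlb$ of the tableau at $S$. Given a solution of the game, we let $S^*$ be the set obtained from $S_0$ by exchanging the rows of $B_{11}$ for its columns.

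The order $n$ of $C_\beta$ satisfies $\log n\le L(\log\nu)^{O(1)}$, and $\Lambda=O(\log L+\log\log\nu)$. Given $\varepsilon$, we choose $L=\Theta((\log\nu)^c)$ with a sufficiently large constant $c$. Then the construction takes quasi-polynomial time, and
\begin{equation}\label{eq:size}
(\log n)^{1-\varepsilon/2}=o(L/\Lambda)\qquad\text{as }\nu\to\infty.
\end{equation}

\subsection{Proving}

A \emph{proof system} for MESP is a polynomial-time algorithm that reads $C$, $s$, $S$ and a certificate, and accepts only if $S$ is optimal.

\begin{thm}\label{thm:hardprove}
Let $\varepsilon\in(0,1)$. Suppose that some proof system has certificates of polynomial size for the optima of all $(\log n)^{2-\varepsilon}$-stable instances of MESP. Then coNP has nondeterministic quasi-polynomial-time algorithms.
\end{thm}

\begin{proof}
Take $\beta:=2/L$. If the formula is satisfiable, then $\Delta_{S_0}(S^*)>1$ by \eqref{eq:yes}, so $S_0$ has no certificate. If it is unsatisfiable, then by Lemma \ref{lem:core} every order-$k$ minor of $B$ has absolute value at most $(2\Lambda k)^k/k!\le(6\Lambda)^k$. So $\rho(S_0)\le(12\Lambda/L)^2$. By \eqref{eq:size}, $S_0$ is $(\log n)^{2-\varepsilon}$-stable for large $\nu$. Its certificate is then a proof of unsatisfiability that can be checked in quasi-polynomial time.
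\end{proof}

\begin{cor}\label{cor:detlb}
Let $\varepsilon\in(0,1)$. Unless NP has deterministic quasi-polynomial-time algorithms, no deterministic polynomial-time algorithm approximates $\detlb$ within a factor $(\log n)^{1-\varepsilon}$, for rational matrices with $n$ rows and columns in total.
\end{cor}

\begin{proof}
We have $\detlb(B)\ge L$ if the formula is satisfiable, and $\detlb(B)\le6\Lambda$ if it is not.
\end{proof}

\subsection{Finding}

In Theorem \ref{thm:hardprove}, the stable solution is in plain view. We now make the hidden solution stable. For this, we must control the whole tableau at $S^*$.

\begin{thm}\label{thm:hardfind}
Let $\varepsilon\in(0,1)$. Suppose that a polynomial-time algorithm, possibly randomized, finds the optimum of every $(\log n)^{1-\varepsilon}$-stable instance of MESP. Then NP has randomized quasi-polynomial-time algorithms.
\end{thm}

\begin{proof}
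Suppose that the formula has exactly one satisfying assignment. Let $\theta:=\sqrt{\Lambda/L}$ and $\beta:=1/(\theta L)$. Partition $B$ into blocks, with $B_{11}$ as in \eqref{eq:yes}. The tableau of $C_\beta$ at $S^*$ is
\begin{equation}\label{eq:tab}
\begin{pmatrix}(\beta B_{11})^{-1}&B_{11}^{-1}B_{12}\\-B_{21}B_{11}^{-1}&\beta(B_{22}-B_{21}B_{11}^{-1}B_{12})\end{pmatrix}.
\end{equation}
Its upper-left block is $1/(\beta L)=\theta$ times an orthogonal matrix.

Column $(v,b,\omega')$ of $B_{12}$ equals $H\xi/d$, and row $(u,a,\omega)$ of $B_{21}$ equals $\xi'^\top H'^\top/d$. Here
\[
\xi_{e\ell}:=K_\ell(b_v^*,b)\,H_v[\omega',(e,\ell)],\qquad
\xi'_{e\ell}:=K_\ell(\pi_e(a),\pi_e(a_u^*))\,H_u[\omega,(e,\ell)],
\]
on the edges at $v$ and at $u$ respectively, and the other components are zero. So the corresponding column of $B_{11}^{-1}B_{12}$ is $H'^{-\top}\xi$, and the corresponding row of $B_{21}B_{11}^{-1}$ is $\xi'^\top H^{-1}$. Their squared lengths are
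\begin{equation}\label{eq:len}
\E_\ell\,K_\ell(b_v^*,b)^2\qquad\text{and}\qquad\E_{e\text{ at }u}\,\E_\ell\,K_\ell(\pi_e(a),\pi_e(a_u^*))^2.
\end{equation}
We have $\E_\ell\min\{1,\kappa^24^{-\ell}\}\le\Lambda/L=\theta^2$. So the first quantity is at most $\theta^2$. By Proposition \ref{prop:game}(iii), the second is at most $\eta+\theta^2\le2\theta^2$.

The entries of $B_{21}B_{11}^{-1}B_{12}$ are $\xi'^\top\xi/d$. Hence the Schur complement in \eqref{eq:tab} is again of the form \eqref{eq:B}, with $K_\ell$ replaced by
\[
K_{v,\ell}(b,b'):=K_\ell(b,b')-K_\ell(b,b_v^*)K_\ell(b_v^*,b').
\]
This is the Gram matrix of the vectors defining $K_\ell$, projected orthogonally to the one for $b_v^*$. Each off-diagonal entry is zero, or a difference of two numbers in $[0,\kappa2^{-\ell}]$. So $K_{v,\ell}$ is $\ell$-admissible. All columns of this block have $b\ne b_v^*$, so Lemma \ref{lem:core} applies to it.

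Now write an order-$k$ submatrix of \eqref{eq:tab} as $W'+W''$, where $W''$ is the part in the lower-right block. The bounds on lengths give $\|W'\|_F^2\le4\theta^2k$, so $\sigma_j(W')\le2\theta\sqrt{k/j}\le2\theta k/j$. Lemma \ref{lem:core} gives $\sigma_j(W'')\le2\beta\Lambda k/j=2\theta k/j$. By Weyl's inequalities, $\sigma_j(W'+W'')\le8\theta k/j$, and so $|\det(W'+W'')|\le(24\theta)^k$. Therefore
\[
\rho(S^*)\le576\,\Lambda/L.
\]
By \eqref{eq:size}, $S^*$ is $(\log n)^{1-\varepsilon}$-stable for large $\nu$. The algorithm returns $S^*$, from which we read $b^*$ and then the assignment.

\cite{VV} give a randomized polynomial-time reduction that keeps unsatisfiable formulas unsatisfiable, and makes satisfiable formulas uniquely satisfiable with inverse-polynomial probability. The usual conversion to 3-CNF preserves the number of satisfying assignments. We run the above procedure, with a time limit, on polynomially many outputs of this reduction, and we check each assignment obtained. This decides satisfiability.
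\end{proof}

\subsection{Side constraints}

\emph{Partition constraints} divide $N$ into classes, and prescribe the number of indices to be chosen from each class.

\begin{thm}\label{thm:cmesp}
Let $\varepsilon\in(0,1)$. Suppose that a polynomial-time algorithm, possibly randomized, finds the optimum of every $2^{(\log n)^{1-\varepsilon}}$-stable instance of CMESP with partition constraints. Then NP has randomized quasi-polynomial-time algorithms.
\end{thm}

\begin{proof}
Suppose again that the satisfying assignment is unique. Take the game with $\eta=2^{-\lambda}$, where $4$ divides $\lambda$. Define $B$ by \eqref{eq:B}, but with $L:=1$ and with $K_1$ the identity matrix. Let $\beta:=\eta^{-1/4}$. We require that exactly one index of each class $(u,\cdot,\omega)$ is omitted, and exactly one index of each class $(v,\cdot,\omega')$ is chosen. Then $S^*$ is feasible.

The derivations of \eqref{eq:yes}, \eqref{eq:w}, \eqref{eq:tab} and \eqref{eq:len} did not use admissibility. In \eqref{eq:tab}, the upper-left block now has columns of squared length $\sqrt\eta$, the upper-right block is zero, and the lower-left block has rows of squared length at most $\eta$. In the lower-right block, consistent entries are $\pm\beta/d$ and the others are zero.

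Let $T$ be feasible, with $|S^*\setminus T|=k$. Let $W$ be the submatrix of \eqref{eq:tab} with rows $S^*\setminus T$ and columns $T\setminus S^*$. By the side constraints, its lower-right part has $n_u\le d_U$ and $n_v\le d_V$, so $w_e\le1$. By \eqref{eq:w}, the squared Frobenius norm of that part is $\beta^2\sum_ew_e^2\chi_e\le\sqrt\eta\,k$. So $\|W\|_F^2\le3\sqrt\eta\,k$, and the AM--GM inequality gives $\Delta_{S^*}(T)=(\det W)^2\le(3\sqrt\eta)^k$.

Thus $\rho(S^*)\le3\cdot2^{-\lambda/2}$, while $\log n\le\lambda(\log\nu)^{O(1)}$. We choose $\lambda=\Theta((\log\nu)^c)$ with $c$ so large that $(\log n)^{1-\varepsilon}=o(\lambda)$, and we conclude as in Theorem \ref{thm:hardfind}.
\end{proof}

\begin{rem}
Our hard instances have rank $s$. The inequalities between minors that we used all hold with a factor of at least $2$ to spare, for large $\nu$. So they survive the addition of $2^{-n^{c'}}I$ to $C_\beta$, for a large constant $c'$. Hence the three theorems of this section also hold for positive-definite $C$.
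\end{rem}

\section{Discussion}\label{sec:disc}

Under the stated complexity assumptions, the stability needed for MESP has exponent $1$ in $\log n$ for finding the optimum, and exponent $2$ for proving it optimal. In between, a polynomial-time exchange algorithm always reaches the optimum, but no efficiently checkable bounding, mixing or fixing rule can keep all branch-and-bound trees of polynomial size. Partition constraints alone raise the threshold for finding beyond every power of $\log n$.

These results concern the worst case and are asymptotic. We have not run experiments, our constant $c_0$ is very large, and we do not claim that benchmark instances are stable to the required degree. The certificate \eqref{eq:cert} is nevertheless valid for every instance, with or without side constraints. Proposition \ref{prop:bb} suggests testing it on subproblems where the mixed bounds stall.

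Two questions remain. Theorem \ref{thm:prove} returns, for \emph{every} instance, a set that is exactly optimal after the variances are rescaled by factors $O(\log^2r)$. Can this be reduced to $O(\log r)$? And can the thresholds be determined up to constant factors?

\appendix
\section*{Appendix: Construction of the games}

We prove Proposition \ref{prop:game}. Arithmetization and the aggregation of queries are standard \citep{BFL,ALMSS}. We arrange that each satisfying assignment has exactly one encoding, in the spirit of the canonical proofs of \cite{Par}. We use the line-point test of \cite{AS}, in the following form \citep[Theorem 1.5]{HKSS}.

\medskip
\noindent\emph{There is an absolute constant $\tau_0>0$ with the following property. Let $\F$ be a field of size $q$, let $\epsilon>(D/q)^{\tau_0}$, and let $g:\F^M\to\F$. Suppose that each line in $\F^M$ is assigned a univariate polynomial of degree at most $D$, and that this polynomial agrees with $g$ at a random point of a random line with probability at least $2\epsilon$. Then $g$ agrees with some polynomial of total degree at most $D$ on at least an $\epsilon$ fraction of $\F^M$.}

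\paragraph{Step 1: Identities.}
Index the variables by $\{0,1\}^m$, with $m=O(\log\nu)$, and let $M:=3m+3$. Encode a clause as $(i_1,i_2,i_3,c_1,c_2,c_3)\in\{0,1\}^M$, meaning that some variable $i_j$ has the value $c_j$. Add the clause $(i,i,i,0,0,0)$ for each unused index $i$, and the tautology $(i,i,i,0,1,1)$ for every $i$.

Let $D:=2M$ and $\mu:=2M+2$. Let $\epsilon$ be the greatest power of $2$ not exceeding $\eta^6/(10^5\mu)$. Let $\F$ be the field of size $q:=\epsilon^{-c_1'\mu}$, where $c_1'$ is a sufficiently large absolute integer constant. Let $\Phi$ be the multilinear extension over $\F$ of the indicator of the set of clauses.

For a polynomial $\mathsf P$ on $\F^M$, define
\[
(\mathcal L\mathsf P)(x):=(1-x_M)\,\mathsf P(0,x_1,\ldots,x_{M-1})+x_M\,\mathsf P(1,x_1,\ldots,x_{M-1}).
\]
This operator does not increase total degree, and $\mathcal L^M\mathsf P$ is the multilinear polynomial that agrees with $\mathsf P$ on $\{0,1\}^M$. Write $x=(x^1,x^2,x^3,c_1,c_2,c_3)$, with $x^j\in\F^m$. For a $\mu$-tuple of polynomials $\mathsf T=(\mathsf A_0,\ldots,\mathsf A_M,\mathsf R_0,\ldots,\mathsf R_M)$, we consider the identities
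\begin{equation}\label{eq:id}
\begin{gathered}
\mathsf A_i=\mathcal L\mathsf A_{i-1},\quad\mathsf R_i=\mathcal L\mathsf R_{i-1}\quad(1\le i\le M),\qquad\mathsf A_M=\mathsf A_0,\qquad\mathsf R_M=0,\\
\mathsf A_0(x)=\mathsf A_0(x^1,0),\qquad\mathsf R_0(x)=\Phi(x)\prod_{j=1}^3\left(\mathsf A_0(x^j,0)-c_j\right).
\end{gathered}
\end{equation}
They say that $\mathsf A_0$ is a multilinear polynomial in $x^1$, that it determines the other components, and that $\mathsf R_0$ vanishes on $\{0,1\}^M$. The tautologies force $\mathsf A_0$ to be $0/1$-valued there. So the solutions of \eqref{eq:id} correspond bijectively to the satisfying assignments, and they have degree at most $D$.

At a given $x$, the identities involve only the values of $\mathsf T$ at six points $p_1(x)=x,p_2(x),\ldots,p_6(x)$. By the Schwartz--Zippel lemma, a tuple of degree at most $D$ that is not a solution satisfies them for at most a $4D/q$ fraction of the $x$.

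\paragraph{Step 2: A game on a multigraph.}
Let $V:=\F^M$, with labels in $\F^\mu$, which we identify with $\{0,1\}^\kappa$. Let $U:=(\F^M)^3$. Fix a set $\F'$ of $q/2$ nonzero field elements. For $u=(x,y,y')$, and for each $t\in\F^8$ with $t_7\in\F'$, there is an edge from $u$ to
\[
v_u(t):=\sum_{j=1}^6t_jp_j(x)+t_7y+t_8y'.
\]
Because $t_7\neq0$, the graph is biregular, with degrees $q^8/2$ and $q^{2M+8}/2$.

A label of $u$ is a $\mu$-tuple $a$ of polynomials in $t$ of degree at most $D$, whose values at the first six unit vectors satisfy \eqref{eq:id} at $x$, when used in place of the $\mathsf T(p_j(x))$. Such labels exist: make all of these values zero, except the one that stands for $\mathsf R_0(x)$. The edge $t$ maps $a$ to $a(t)$.

A solution $\mathsf T^*$ of \eqref{eq:id} gives the solution $a_u^*:=\mathsf T^*\circ v_u$, $b_v^*:=\mathsf T^*(v)$ of the game, which proves (ii). Distinct labels of $u$ agree on at most a $2D/q\le\eta$ fraction of its edges, which proves the last statement of (iii).

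Let $\Omega$ be the set in (i) or (iii). We claim that any labels $a_u$ and $g(v)$, with $(v,g(v))\in\Omega$ for all $v$, satisfy at most the fraction
\[
\eta_1:=q^{-M}+2\mu\epsilon+(4/\epsilon)^\mu\,6D/q
\]
of the edges.

For each component $g_i$ of $g$, list the polynomials of degree at most $D$ that agree with $g_i$ on at least an $\epsilon/2$ fraction of $V$. Two of them agree with each other on at most a $D/q$ fraction. Because $q>8D/\epsilon^2$, inclusion--exclusion shows that the list has fewer than $4/\epsilon$ members. Call $v$ \emph{$i$-explained} if some member takes the value $g_i(v)$ at $v$.

Replace $g_i(v)$ by $v_1^{D+1}$ at the $i$-explained points. The new function agrees with each polynomial of degree at most $D$ on a fraction less than $\epsilon/2+(D+1)/q<\epsilon$. Now take a random edge, and condition on $y'\ne0$, which fails with probability $q^{-M}$. As $t_8$ varies, $v_u(t)$ traces a uniformly distributed line, on which component $i$ of $a_u$ has degree at most $D$. Apply the line-point theorem to the new function, with the best polynomial for each line. It shows that, with probability less than $2\epsilon$, the edge is satisfied and its endpoint is not $i$-explained.

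Each remaining satisfied edge has $a_u(t)=g(v)=\mathsf T(v)$, at $v=v_u(t)$, for one of at most $(4/\epsilon)^\mu$ tuples $\mathsf T$ formed from the lists. Because $(v,g(v))\in\Omega$, this $\mathsf T$ is not a solution of \eqref{eq:id}. Fix such a $\mathsf T$. If $a_u=\mathsf T\circ v_u$ as polynomials, then $\mathsf T$ satisfies \eqref{eq:id} at $x$, which has probability at most $4D/q$. Otherwise, they agree at $t$ with probability at most $2D/q$. This proves the claim.

\paragraph{Step 3: Weighted soundness.}
In this step, norms are with respect to the uniform probability measures. If $(t_7,t_8)$ and $(t_7',t_8')$ are linearly independent, then $v_u(t)$ and $v_u(t')$ are independent and uniform, for random $u$. For random $t,t'$, linear dependence has probability $1/q$. So $\E_u(\E_t\psi(v_u(t)))^2\le\|\psi\|^2/q$ when $\E\psi=0$. It follows that for all $\phi$ on $U$ and $\psi$ on $V$,
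\begin{equation}\label{eq:mixing}
\E_{e=uv}\,\phi(u)\psi(v)\le\E\phi\,\E\psi+q^{-1/2}\|\phi\|\,\|\psi\|.
\end{equation}

Let $f\ge0$, with $\|\phi_f\|=1$. Let $g$ equal $Gf$ on $\Omega$ and $0$ elsewhere, and let $\psi(v):=\sum_bg(v,b)$. Then $\psi(v)$ is at most the average of $\phi_f$ over the edges at $v$, so $\|\psi\|\le1$. Draw labels $a_u$ and $b_v$ independently, in proportion to $f(u,\cdot)$ and $g(v,\cdot)$. Where the weights vanish, choose any label, keeping $(v,b_v)\in\Omega$. The left side of \eqref{eq:sound} equals
\[
\E_{e=uv}\,\phi_f(u)\,\psi(v)\Pr[\pi_e(a_u)=b_v].
\]
Let $\vartheta:=\eta_1^{-1/3}$. By Step 2, the edges with $\phi_f(u)\le\vartheta$ and $\psi(v)\le\vartheta$ contribute at most $\vartheta^2\eta_1$. The restriction of $\phi_f$ to the set where it exceeds $\vartheta$ has mean at most $1/\vartheta$. So by \eqref{eq:mixing}, the edges with $\phi_f(u)>\vartheta$ contribute at most $1/\vartheta+q^{-1/2}$. The same holds for $\psi$. The total is at most $\eta_2:=3\eta_1^{1/3}+2q^{-1/2}$.

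\paragraph{Step 4: Removing parallel edges.}
Let $\mathbb K$ be the field of size $d_V=q^{2M+8}/2$, and let $\mathbb K'$ be a set of $d_V/2$ nonzero elements. Number the edges at each $v$ by distinct elements $j_e\in\mathbb K$. The final game has vertex sets $U\times\mathbb K$ and $V\times\mathbb K\times\mathbb K'$, with inherited label sets. Each old edge $e=uv$ joins $(v,\xi,\xi')$ to $(u,\xi+\xi'j_e)$, with the map $\pi_e$. This graph is simple, because $\xi'\ne0$. Its degrees are $q^8d_V/4$ and $d_V$, so $d=q^4d_V/2$. Property (ii) and the last statement of (iii) are inherited.

Let $f\ge0$ be weights for the final game, and expand the square on the left side of \eqref{eq:sound} over pairs $e,e'$ of edges at a vertex. The pairs with $e=e'$ contribute at most $\|\phi_f\|^2/d_V$. For $e\ne e'$, the pair $(\xi+\xi'j_e,\ \xi+\xi'j_{e'})$ has density at most $2$ with respect to the uniform distribution on $\mathbb K^2$. All terms are nonnegative. So these pairs contribute at most twice the left side of \eqref{eq:sound} for the old game, with $f$ averaged over $\mathbb K$. By Step 3 and Jensen's inequality, the total is at most $(1/d_V+2\eta_2)\|\phi_f\|^2$.

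For $c_1'$ large, we have $\eta_1\le\eta^6/8000$, and then $1/d_V+2\eta_2\le\eta^2$. This proves (i) and (iii). Finally, $\log q=O(M(\lambda+\log M))$ and $\kappa=\mu\log_2q$. There are $q^{O(M)}$ vertices and edges, and each vertex has at most $q^{\mu(D+1)^8}$ labels. So the game can be written down in the stated time. \qed

\begin{thebibliography}{99}\small

\bibitem[Alon(2009)]{Alon} Alon N (2009) Perturbed identity matrices have high rank: Proof and applications. \emph{Combin. Probab. Comput.} 18.

\bibitem[Anari and Vuong(2020)]{AV} Anari N, Vuong TD (2020) An extension of Pl\"ucker relations with applications to subdeterminant maximization. arXiv:2004.13018.

\bibitem[Anstreicher(2020)]{Ans} Anstreicher KM (2020) Efficient solution of maximum-entropy sampling problems. \emph{Oper. Res.} 68.

\bibitem[Anstreicher et~al.(2026)]{AFLLP} Anstreicher K, Fampa M, Lee J, Li Y, Ponte G (2026) Maximizing absolute subdeterminants: Reductions to maximum-entropy sampling and the linx bound. arXiv:2612.10952.

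\bibitem[Arora et~al.(1998)]{ALMSS} Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. \emph{J. ACM} 45.

\bibitem[Arora and Sudan(2003)]{AS} Arora S, Sudan M (2003) Improved low-degree testing and its applications. \emph{Combinatorica} 23.

\bibitem[Babai et~al.(1991)]{BFL} Babai L, Fortnow L, Lund C (1991) Non-deterministic exponential time has two-prover interactive protocols. \emph{Comput. Complexity} 1.

\bibitem[Bilu and Linial(2012)]{BL} Bilu Y, Linial N (2012) Are stable instances easy? \emph{Combin. Probab. Comput.} 21.

\bibitem[Chen et~al.(2021)]{Mix} Chen Z, Fampa M, Lambert A, Lee J (2021) Mixing convex-optimization bounds for maximum-entropy sampling. \emph{Math. Program.} 188.

\bibitem[Chen, Fampa and Lee(2023)]{CFL} Chen Z, Fampa M, Lee J (2023) On computing with some convex relaxations for the maximum-entropy sampling problem. \emph{INFORMS J. Comput.} 35. arXiv:2112.14291.

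\bibitem[\c{C}ivril and Magdon-Ismail(2013)]{CM} \c{C}ivril A, Magdon-Ismail M (2013) Exponential inapproximability of selecting a maximum volume sub-matrix. \emph{Algorithmica} 65.

\bibitem[Demaine et~al.(2008)]{DFHS} Demaine ED, Feige U, Hajiaghayi M, Salavatipour MR (2008) Combination can be hard: Approximability of the unique coverage problem. \emph{SIAM J. Comput.} 38.

\bibitem[Di~Summa et~al.(2015)]{DEFM} Di Summa M, Eisenbrand F, Faenza Y, Moldenhauer C (2015) On largest volume simplices and sub-determinants. \emph{Proc. SODA}.

\bibitem[Dinur and Steurer(2014)]{DS} Dinur I, Steurer D (2014) Analytical approach to parallel repetition. \emph{Proc. STOC}.

\bibitem[Fampa and Lee(2022)]{FL} Fampa M, Lee J (2022) \emph{Maximum-Entropy Sampling: Algorithms and Application}. Springer.

\bibitem[Gr\"otschel et~al.(1988)]{GLS} Gr\"otschel M, Lov\'asz L, Schrijver A (1988) \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

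\bibitem[Harsha et~al.(2024)]{HKSS} Harsha P, Kumar M, Saptharishi R, Sudan M (2024) An improved line-point low-degree test. \emph{Proc. FOCS}. arXiv:2311.12752.

\bibitem[Ko et~al.(1995)]{KLQ} Ko CW, Lee J, Queyranne M (1995) An exact algorithm for maximum entropy sampling. \emph{Oper. Res.} 43.

\bibitem[Lee et~al.(2008)]{LSS} Lee T, Shraibman A, \v{S}palek R (2008) A direct product theorem for discrepancy. \emph{Proc. CCC}.

\bibitem[Li and Xie(2020)]{LX} Li Y, Xie W (2020) Best principal submatrix selection for the maximum entropy sampling problem: Scalable algorithms and performance guarantees. arXiv:2001.08537.

\bibitem[Lov\'asz et~al.(1986)]{LSV} Lov\'asz L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7.

\bibitem[Makarychev et~al.(2014)]{MMV} Makarychev K, Makarychev Y, Vijayaraghavan A (2014) Bilu--Linial stable instances of Max Cut and Minimum Multiway Cut. \emph{Proc. SODA}.

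\bibitem[Matou\v{s}ek et~al.(2020)]{MNT} Matou\v{s}ek J, Nikolov A, Talwar K (2020) Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.} arXiv:1408.1376.

\bibitem[Nikolov(2015)]{Nik} Nikolov A (2015) Randomized rounding for the largest simplex problem. \emph{Proc. STOC}.

\bibitem[Paradise(2021)]{Par} Paradise O (2021) Smooth and strong PCPs. \emph{Comput. Complexity} 30.

\bibitem[Shen and K{\i}l{\i}n\c{c}-Karzan(2026)]{SK} Shen L, K{\i}l{\i}n\c{c}-Karzan F (2026) From majorization to scaling: Advancing convex relaxations of maximum entropy sampling problem. arXiv:2604.10363.

\bibitem[Shewry and Wynn(1987)]{SW} Shewry MC, Wynn HP (1987) Maximum entropy sampling. \emph{J. Appl. Stat.} 14.

\bibitem[Tsatsomeros(2000)]{Tsa} Tsatsomeros MJ (2000) Principal pivot transforms: Properties and applications. \emph{Linear Algebra Appl.} 307.

\bibitem[Valiant and Vazirani(1986)]{VV} Valiant LG, Vazirani VV (1986) NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47.

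\end{thebibliography}

\end{document}
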